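# A sharp crowd-size threshold for following the mean of a stable mixed strategy Nash equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Recursive Nash Equilibrium (BRNE) planner computes a distribution over trajectories for each agent in a crowd, and the robot follows the mean of its own distribution. The known safety guarantee concerns sampled trajectories. We determine how much safety carries over to the mean. We assume that the $N$ agents have Gaussian nominal strategies with a shared covariance and positional variance at most $\sigma^2$, and that the collision risk is bounded and depends only on relative motion. At every stable equilibrium, meaning a local minimum of the game's potential, each agent's covariance is at most $N$ times the nominal one. Consequently, if sampled trajectories keep a distance $a$ with probability close to one, the robot's mean keeps a distance of nearly $\sqrt{(a^2-N\sigma^2)_+}$ from the sampled pedestrians. This bound is asymptotically sharp. For each fixed ratio $N\sigma^2/a^2$ and large $N$, we construct a crowd with constant-velocity means and a hinge risk in which every equilibrium attains it. In particular, once $N\sigma^2\ge a^2$, the mean can run through a pedestrian although the samples are safe. BRNE need not reach a stable equilibrium, so we add one step to it. With exact integrals, the amended iteration finds an approximate equilibrium that nearly meets the robot's covariance bound after polynomially many updates.

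## 1 Introduction

A robot walking among people should reason about many possible paths, but it can follow only one. A planner that works with probability distributions therefore ends by turning a distribution into a trajectory. Its safety analysis is useful only if it survives this last step.

Sun et al. (2024) model crowd navigation as a mixed strategy game. Each agent trades expected collision risk against the KL-divergence from a nominal strategy, which in their implementation is a Gaussian process. Their algorithm, BRNE, applies Bayesian updates to the agents in turn. They prove that it decreases a potential and lowers the joint expected risk. The robot then tracks the mean of its mixed strategy.

Small expected risk does not by itself make the mean safe. A strategy that passes a pedestrian on the left or the right with equal probability has a mean that passes through the pedestrian, and BRNE can produce multimodal strategies. A pedestrian differs from a fixed obstacle, however, because a pedestrian yields. If the robot leans left, the pedestrian moves right, which makes the left more attractive still. The question is when this feedback forces the robot to choose a side.

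In this work, we answer the question for Gaussian nominal strategies with a shared covariance and bounded risks that depend only on relative motion.

1. At a stable equilibrium, no agent's covariance exceeds $N$ times the nominal covariance, however large the risk weight is (Theorem 1). A clearance of $a$ for the samples then gives a clearance of nearly $\sqrt{(a^2-N\sigma^2)_+}$ for the robot's mean (Theorem 2).
2. This cannot be improved as $N\to\infty$ with $N\sigma^2/a^2$ fixed. We construct crowds, with a hinge risk and lateral uncertainty, in which *every* Nash equilibrium attains the bound (Theorem 5). No solver or equilibrium selection rule can do better on them.
3. The failure cannot be widespread. At a stable equilibrium with bounded expected risk per agent, an average agent lies within $O(\sigma)$ of its mean, for any $N$ (Theorem 3).
4. BRNE itself can miss the stable equilibria (Proposition 1). One additional step enforces the robot's covariance bound up to a factor $1+\delta$ (Theorem 4).

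The threshold $N=a^2/\sigma^2$ has a simple explanation. Shifting all agents together changes no collision risk, and it costs $N$ times as much KL-divergence as shifting one. A crowd of $N$ agents is therefore at most $N$ times as stiff as one agent. Our construction shows that pedestrians who merely avoid one another can reach this stiffness.

Section 2 discusses earlier work. Section 3 defines the game and the amended update. Section 4 proves the guarantees, Section 5 presents the examples, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Related work

### 2.1 Planning with distributions over trajectories

Trautman et al. (2015) couple Gaussian processes through a collision likelihood. Sun et al. (2021) optimize the agents' distributions directly and execute the most preferred trajectory. So et al. (2022) and Lidard et al. (2024) treat multimodal behavior in entropy-regularized and KL-regularized dynamic games. Averaging weighted samples is standard in path integral control (Williams et al., 2016). For one agent among fixed obstacles, Kappen (2005) showed that the optimal control averages distinct routes at high noise and chooses one at low noise.

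**Limitations of existing guarantees.** The danger of averaging across modes is well known. The closest formal guarantee for BRNE is the risk reduction theorem of Sun et al. (2024), which concerns independent samples. We know of no earlier bound on the clearance of the mean in this game.

### 2.2 Mean-field variational inference

BRNE is coordinate ascent variational inference for a pairwise model. Convergence is known under log-concavity (Arnese and Lacker, 2024) and under contraction conditions (Bhattacharya et al., 2023; Caprio et al., 2026). Ghorbani et al. (2018) exhibit symmetric mean-field fixed points that are unstable. Sheng et al. (2025) show that a mean-field optimizer for a mixture of two well-separated components concentrates on one of them, which is close in spirit to Theorem 1.

**Limitations of mean-field results.** Large collision penalties give models that are neither log-concave nor weakly coupled. The mixture result does not settle our question either: in Theorem 5, even the global optimum keeps two distant modes of nearly equal weight.

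### 2.3 Translation arguments

Testing a second variation against translations is an established method in Gaussian isoperimetry and noise stability (McGonagle and Ross, 2015; Barchiesi et al., 2017; Heilman and Tarter, 2020). Lemma 1 adapts that idea to the navigation game. Adding a collective move to coordinate updates is also the idea behind parameter-expanded variational Bayes (Qi and Jaakkola, 2006).

## 3 Bayesian update and the mean plan

### 3.1 Notations and definitions

There are $N\ge2$ agents, and agent 1 is the robot. Time ranges over an interval $[0,T]$ or a finite set of steps. We write $\gamma$ for the standard Gaussian density on $\mathbb R^n$, $D$ for KL-divergence, and $x_+=\max(x,0)$. A bar denotes an expectation.

**Definition 1** (Nominal mixed strategy). Agent $i$ follows the planar trajectory
$$s_i(t)=m_i(t)+A(t)\xi_i,\qquad \xi_i\in\mathbb R^n,$$
where $m_i$ and the $2\times n$ matrix $A$ are continuous in $t$. A mixed strategy is a density $p_i$ for $\xi_i$, and the nominal mixed strategy is $\gamma$. Agents sample independently. We set
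$$\sigma^2=\max_t\operatorname{tr}A(t)A(t)^\top .$$

Gaussian processes with a shared kernel, evaluated at finitely many steps, have this form.

**Definition 2** (Collision risk). The risk $r(s,s')$ is measurable, bounded, nonnegative and symmetric, and it depends only on $s-s'$. We write $r_{ij}=r(s_i,s_j)$.

This includes the logistic function of distance used by Sun et al. (2024).

**Definition 3** (Navigation game). For a profile $p=(p_1,\dots,p_N)$, let
$$u_i(\xi)=\sum_{j\ne i}\mathbb E[r_{ij}\mid\xi_i=\xi],\qquad R(p)=\sum_{i<j}\mathbb E\,r_{ij}.$$
Agent $i$ minimizes $J_i(p)=\mathbb E\,u_i(\xi_i)+D(p_i\Vert\gamma)$. The potential is
$$F(p)=R(p)+\sum_iD(p_i\Vert\gamma).$$
The Bayesian posterior of agent $i$ is $B_i(p)=\gamma e^{-u_i}/Z_i$, where $Z_i$ normalizes.

A direct calculation gives
$$J_i(p)=D(p_i\Vert B_i(p))-\log Z_i. \tag{1}$$
Thus $p$ is a Nash equilibrium exactly when $p_i=B_i(p)$ for all $i$. It is a *$\tau$-Nash equilibrium*, meaning that no agent can gain more than $\tau$, exactly when $D(p_i\Vert B_i(p))\le\tau$ for all $i$.

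BRNE starts from the nominal profile and replaces $p_i$ by $B_i(p)$ for $i=1,\dots,N$, repeatedly. Each replacement lowers $F$ by $D(p_i\Vert B_i(p))$.

**Definition 4** (Stable equilibrium). An equilibrium is *stable* if it is a local minimum of $F$ with respect to the $L^1$ distance between densities.

**Remark 1.** The potential is weakly lower semicontinuous on $L^1$ and has weakly compact sublevel sets. It therefore has a global minimizer, which is a stable equilibrium. Every equilibrium that attracts BRNE from all nearby starting profiles is also stable. Indeed, from a start with lower potential, monotonicity and lower semicontinuity prevent convergence to it.

**Definition 5** (Mean plan and clearance). The *mean plan* of agent $i$ is $\bar s_i=m_i+A\bar\xi_i$. The *clearance* of two trajectories is $d(s,s')=\min_t|s(t)-s'(t)|$. We write $P_a$ for the probability that $d(s_1,s_j)<a$ for some $j\ne1$.

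### 3.2 Iterative Bayesian update with a variance check

The following move lets agents favor one side while the whole crowd shifts the other way.

**Definition 6** (Collective move). Let $v\in\mathbb R^n$, and let $g_1,\dots,g_N$ be bounded functions with $\mathbb E\,g_i(\xi_i)=0$. For $|h|\max_i\|g_i\|_\infty\le\frac12$, the profile $p^h$ is obtained by multiplying each $p_i$ by $1+hg_i$ and then translating every $\xi_i$ by $-hv$.

Fix $\tau>0$ and $\delta\in(0,1]$. Let $F_0$ be the joint expected risk of the nominal profile, and put
$$H=64(F_0+3)^2,\qquad L=\sqrt{2H/(\delta N)},\qquad h=\sqrt\delta/(4L).$$

**Algorithm 1** (BRNE with a variance check).

1. Set $p_i\gets\gamma$ for all $i$.
2. Set $p_1\gets B_1(p)$.
3. If $D(p_j\Vert B_j(p))>\tau$ for some $j$, set $p_j\gets B_j(p)$ and go to line 2.
4. If $\operatorname{Cov}(\xi_1)$ has a unit eigenvector $e$ with eigenvalue above $(1+\delta)N$:
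   - Let $W=e\cdot(\xi_1-\bar\xi_1)$, let $W_L$ be $W$ clipped to $[-L,L]$, and let $\chi=\mathbb E[WW_L]$.
   - Take $g_1=W_L-\mathbb EW_L$, $g_j=0$ for $j\ne1$, and $v=(\chi/N)e$.
   - Replace $p$ by whichever of $p^h$ and $p^{-h}$ has the smaller potential, and go to line 2.
5. Return $p$.

## 4 Safety of the mean plan

### 4.1 Covariance of a stable equilibrium

**Theorem 1.** *Under Definitions 1 and 2, every stable equilibrium satisfies $\operatorname{Cov}(\xi_i)\preceq NI$ for every $i$.*

The proof rests on an exact identity. Let
$$\psi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big].$$
Its power series gives $x^2/2\le\psi(x)\le x^2(1+x^2)/2$ for $|x|\le1$.

**Lemma 1.** *If $F(p)<\infty$, every collective move satisfies*
$$\frac{F(p^h)+F(p^{-h})}2-F(p)=\sum_i\mathbb E\,\psi(hg_i)+h^2\Big[\sum_{i<j}\mathbb E[r_{ij}g_ig_j]-\sum_i\mathbb E[g_i\,v\cdot\xi_i]+\frac N2|v|^2\Big], \tag{2}$$
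*where all expectations are under $p$.*

*Proof.* The common translation changes no risk. The expected risk of the pair $i,j$ therefore becomes $\mathbb E[r_{ij}(1+hg_i)(1+hg_j)]$.

Reweighting adds to $D(p_i\Vert\gamma)$ the amount
$$h\,\mathbb E[g_i\log(p_i/\gamma)]+\mathbb E[(1+hg_i)\log(1+hg_i)].$$
Translating a density with mean $x$ by $w$ adds $w\cdot x+|w|^2/2$ to its divergence from $\gamma$. Here $x=\bar\xi_i+h\,\mathbb E[g_i\xi_i]$ and $w=-hv$. Summing these contributions and taking the even part in $h$ gives (2). ∎

*Proof of Theorem 1.* As $h\to0$, $p^h\to p$ in $L^1$. Stability makes the left side of (2) nonnegative for small $h$. Dividing by $h^2/2$ and letting $h\to0$ gives
$$\sum_i\mathbb Eg_i^2+2\sum_{i<j}\mathbb E[r_{ij}g_ig_j]-2\sum_i\mathbb E[g_i\,v\cdot\xi_i]+N|v|^2\ge0. \tag{3}$$
The risk is bounded, and $p_i\le\gamma/Z_i$ has finite second moments. By truncation, (3) therefore holds for all square-integrable $g_i$ of mean zero.

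Take $g_i=v\cdot(\xi_i-\bar\xi_i)$ for one agent and zero for the others. Then (3) reads $\operatorname{Var}(v\cdot\xi_i)\le N|v|^2$. ∎

### 4.2 Clearance of the mean plan

**Theorem 2.** *Let $p$ be a stable equilibrium, $a>0$ and $\eta\in(0,1)$. With probability at least $1-P_a/\eta$ over the pedestrians' trajectories,*
$$d(\bar s_1,s_j)^2\ge(1-\eta)a^2-N\sigma^2\qquad\text{for all }j\ne1. \tag{4}$$
*Moreover, the mean plans of any two agents satisfy*
$$d(\bar s_i,\bar s_j)^2\ge a^2\,\mathbb P\big(d(s_i,s_j)\ge a\big)-2N\sigma^2. \tag{5}$$

*Proof.* Condition on $s_2,\dots,s_N$. By Markov's inequality, outside an event of probability at most $P_a/\eta$, the conditional probability that $s_1$ comes within distance $a$ of a pedestrian is at most $\eta$. For such pedestrian trajectories and all $j\neq 1$ and $t$,
$$(1-\eta)a^2\le\mathbb E_{s_1}|s_1(t)-s_j(t)|^2=|\bar s_1(t)-s_j(t)|^2+\operatorname{tr}\big(A(t)\operatorname{Cov}(\xi_1)A(t)^\top\big).$$
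Theorem 1 bounds the trace by $N\sigma^2$, which gives (4). Averaging over both agents produces two trace terms and gives (5). ∎

**Remark 2.** At a given time $t$, the proof allows $\operatorname{tr}A(t)A(t)^\top$ in place of $\sigma^2$. If uncertainty grows along the horizon, the bound is strongest on the early part of the plan, which is the part a model predictive controller executes.

**Remark 3.** The robot's bounds extend to unequal kernels. Suppose agent $j$ uses a matrix $A_j(t)$, and $A_1(t)=A_j(t)C_j$ for constant matrices with $\|C_j\|^2\le\lambda_j$. Translate $\xi_j$ by $-hC_jv$ and take $g_j=0$ for $j\ne1$. The same proof gives Theorem 1 for $i=1$, and (4), with $N$ replaced by $1+\sum_{j\ne1}\lambda_j$ and $\sigma$ computed from $A_1$. Conditioning the robot's copy of a shared Gaussian process on its goal allows $\lambda_j=1$.

The factor $N$ can be needed for one agent, but not for a typical agent when the risk per agent is bounded.

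**Theorem 3.** *At every stable equilibrium and every time $t$,*
$$\frac1N\sum_i\mathbb E|s_i(t)-\bar s_i(t)|\le2\sigma\sqrt{1+2R(p)/N}.$$

*Proof.* Since $r\ge0$ and $2g_ig_j\le g_i^2+g_j^2$, the first two sums in (3) total at most $\sum_i\mathbb E[(1+u_i)g_i^2]$. Choose
$$g_i=\frac{v\cdot(\xi_i-\zeta_i)}{1+u_i},\qquad\zeta_i=\frac{\mathbb E[\xi_i/(1+u_i)]}{\mathbb E[1/(1+u_i)]}.$$
Then $\mathbb Eg_i=0$ and $\mathbb E[g_i\,v\cdot\xi_i]=\mathbb E[(1+u_i)g_i^2]$. Hence (3) gives $\sum_i\mathbb E[(1+u_i)g_i^2]\le N|v|^2$. Applying this to the two rows of $A(t)$ and adding,
$$\sum_i\mathbb E\frac{|A(t)(\xi_i-\zeta_i)|^2}{1+u_i}\le N\sigma^2.$$
Since $\sum_i\mathbb E(1+u_i)=N+2R(p)$, the Cauchy–Schwarz inequality yields
$$\sum_i\mathbb E|A(t)(\xi_i-\zeta_i)|\le\sigma\sqrt{N(N+2R(p))}.$$
Replacing $\zeta_i$ by $\bar\xi_i$ costs at most a factor of two. ∎

### 4.3 Guarantee for the amended update

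**Theorem 4.** *With exact integrals, Algorithm 1 returns after executing line 2 at most*
$$1+\frac{F_0}\tau+\frac{2^{14}F_0(F_0+3)^2}{\delta^3N^2}$$
*times. Its output is a $\tau$-Nash equilibrium with $\operatorname{Cov}(\xi_1)\preceq(1+\delta)NI$, and it satisfies (4) with $(1+\delta)N$ in place of $N$. It also retains the risk reduction of Sun et al. (2024): $F_0-R(p)\ge\sum_iD(p_i\Vert\gamma)$.*

*Proof.* See Appendix A.1. ∎

## 5 Worst-case evaluation

### 5.1 Two-agent hallway

The first example shows that stability cannot be dropped from Theorem 1 or from (5).

**Proposition 1.** *Let two agents have nominal means that meet head-on along the horizontal axis. Let $A(t)\xi=(0,\sigma\xi)$ with $\xi\in\mathbb R$, and let $r=\beta\,\mathbf 1\{d<a\}$ with $a>2\sigma$ fixed. After every BRNE update, $P_a=O(\log\beta/\beta)$ as $\beta\to\infty$, while $d(\bar s_1,\bar s_2)=0$. For large $\beta$, no limit point of the iteration is stable.*

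*Proof.* The updates preserve even densities, so the mean plans remain the nominal means.

Before the first update, $u_1(\xi)\le1$ for $\xi\ge a/\sigma+\sqrt{2\log\beta}$. After that update, therefore, $F=-\log Z_1=O(\log\beta)$. The potential never increases, and $\beta P_a\le F$.

A limit point is even and obeys the same bound on $P_a$. It therefore has
$$\operatorname{Var}\xi_1+\operatorname{Var}\xi_2\ge(1-P_a)a^2/\sigma^2>4$$
for large $\beta$. By Theorem 1, it is not stable. ∎

Limit points exist and are equilibria, as shown in Appendix A.3.

### 5.2 A crowd that attains the bound

**Example design.** Fix $\theta>0$. For large $N$, let $M$ be the largest even integer at most $N-2$, and set
$$a=\sqrt{N/\theta},\qquad\mu=a\sqrt{(1-\theta)_+},\qquad c=N^{1/6},\qquad\varepsilon=c/a,\qquad T=M+2.$$

The uncertainty is lateral: $A(t)\xi=(0,\phi(t)\xi)$ with $\xi\in\mathbb R$. The function $\phi$ equals $0$ at time $0$, equals $\varepsilon$ on $[\frac12,M+\frac12]$, equals $1$ on $[T-\frac12,T]$, and is linear in between. Thus $\sigma=1$ and $N\sigma^2/a^2=\theta$.

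All pairs use the hinge risk
$$r(s,s')=2a\,\big(a-d(s,s')\big)_+ .$$
All nominal means have constant velocity:

- Agent 2 stands at the origin.
- For $k=1,\dots,M$, agent $k+2$ is a *passer* with mean $\big(2a(t-k),\,(-1)^k(a-\varepsilon c)\big)$.
- The robot has mean $\big(2a(t-T)-\mu,\,0\big)$.
- If $N$ is odd, the remaining agent has mean $(2a(t+1),0)$ and interacts with nobody.

Time may be continuous or restricted to the integers.

**Rationale of the design.** The passers go by agent 2 one at a time, on alternating sides and slightly too close. Their pushes on agent 2 cancel, but each passer follows any lateral movement of agent 2. These pedestrians then act as one body of stiffness about $N$, which yields too little to make the robot choose a side.

**Results.**

**Theorem 5.** *Fix $\theta>0$ and $\eta\in(0,1)$. For all sufficiently large $N$, every Nash equilibrium of this crowd has the following properties.*

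1. *With probability greater than $1-\eta$, all pairs of sampled trajectories have clearance greater than $a-1$.*
2. *With probability greater than $1-\eta$,*
$$d(\bar s_1,s_2)<\sqrt{(a^2-N\sigma^2)_+}+\eta a.$$
3. *If $\theta\le1$, then $\operatorname{Var}\xi_1>(1-\eta)N$.*

*Proof.* See Appendix A.2. ∎

Stable equilibria exist by Remark 1, so property 3 makes Theorem 1 asymptotically sharp. Since $a\to\infty$, properties 1 and 2 match (4). In the limit of large crowds and vanishing collision probability, the worst-case fraction of the clearance that the robot's mean retains at a stable equilibrium is exactly $\sqrt{(1-\theta)_+}$.

The failure does not depend on exact symmetry or on a degenerate kernel.

**Corollary 1.** *Fix $\theta$, $\eta$ and a sufficiently large $N$. Properties 1 and 2 also hold:*

- *for all sufficiently late BRNE iterates on this crowd;*
- *for all equilibria after any sufficiently small uniform perturbation of the $m_i$ and of $A$, allowing any fixed number of additional noise coordinates;*
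- *when $\theta\ge1$, for all equilibria of a constant-velocity crowd with the isotropic kernel $A(t)=\phi(t)I_2$.*

*Proof.* See Appendix A.3. ∎

In the last case $\sigma^2=2$, so the threshold for isotropic kernels is determined within a factor of two.

## 6 Conclusion

For Gaussian nominal strategies with a shared covariance and risks that depend on relative motion, cooperation limits how widely a stable mixed strategy can spread. Safety of the samples then transfers to the robot's mean when $N$ is well below $a^2/\sigma^2$. At that crowd size it can fail for every equilibrium. A worst-case guarantee for larger crowds therefore needs further assumptions, a narrower nominal strategy for the robot (Remark 3), or a rule other than following the mean.

The results have several limitations. They concern a single planning step with exact distributions, and they assume that pedestrians follow their equilibrium strategies. The sharpness is asymptotic, and the example uses a hinge risk and a pedestrian who meets almost every other agent within the horizon. We have not proved sharpness for the logistic risk or for (5). We also leave open whether unmodified BRNE reaches a stable equilibrium for almost every choice of nominal means.

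## Appendix A: Proofs

### A.1 Proof for Theorem 4

The potential starts at $F_0$ and is nonnegative. Line 2 never raises it, and an update in line 3 lowers it by more than $\tau$. We show that if $F\le F_0$, a move in line 4 lowers it by at least $\delta^3N^2/(256H)$.

At line 4 we have $p_1=B_1(p)$. By (1), $-\log Z_1=J_1(p)\le F(p)\le F_0$, so $p_1\le e^{F_0}\gamma$. Hence
$$\mathbb P\big((e\cdot\xi_1)^2/2>x\big)\le\exp(F_0+1-x).$$
Comparison with a shifted exponential variable gives $\mathbb E(e\cdot\xi_1)^4\le4(F_0+3)^2$. Centering costs at most a factor of 16, so $\mathbb EW^4\le H$. It follows that
$$\chi\ge\mathbb EW^2-H/L^2\ge(1+\delta/2)N.$$

We also have $\mathbb Eg_1^2\le\mathbb EW_L^2\le\chi$, $\mathbb E[g_1\,e\cdot\xi_1]=\chi$, and $(hg_1)^2\le4h^2L^2=\delta/4$. The right side of (2) is therefore at most
$$\frac{h^2\chi}2\Big(1+\frac\delta4\Big)-\frac{h^2\chi^2}{2N}\le-\frac{h^2N\delta}8=-\frac{\delta^3N^2}{256H}.$$
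One of $p^h$ and $p^{-h}$ achieves at least this decrease, which proves the count.

The stopping conditions give the $\tau$-Nash property and the covariance bound. The proof of (4) used only that covariance bound. The risk reduction restates $F(p)\le F_0$. ∎

### A.2 Proof for Theorem 5

We use two facts about densities on the line.

**(T)** Suppose a density on an interval containing $x_0$ is proportional to $e^{-V}$, with $V$ locally Lipschitz. Suppose $V'(x)\ge\omega(x-x_0)$ for almost every $x>x_0$, where $\omega\ge0$ is nondecreasing. Then the mass to the right of $x_0+t$ is at most $\exp(-\int_0^t\omega)$. This holds because $V(x+t)-V(x)\ge\int_0^t\omega$ for $x\ge x_0$. The mirror statement holds on the left.

**(C)** If $q\propto\gamma e^{-V}$ with $V$ convex, the increasing map that carries $\gamma$ to $q$ is 1-Lipschitz (Caffarelli, 2000). Let $y_0$, $\bar q$ and $Q$ be the median, mean and distribution function of $q$, and let $\Phi$ be the distribution function of $\gamma$. Then, for $t\ge0$,
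$$|\bar q-y_0|\le1,\qquad Q(y_0+t)\ge\Phi(t),\qquad Q(y_0-t)\le\Phi(-t).$$

Fix any equilibrium. All estimates below are uniform over equilibria, with constants depending only on $\theta$. A quantity is *negligible* if it is $O(N^{-K})$ for every fixed $K$. Put
$$b=\sqrt{a^2-\mu^2}=\min(a,\sqrt N),\qquad\ell=a/\varepsilon=N^{5/6}/\theta,\qquad w=(Nc)^{-1/2}=N^{-7/12}.$$

**Step 1: the equilibrium equations.** Write $X=\xi_1$, $Y=\xi_2$, $\kappa_k=(-1)^k$ and $U_k=\xi_{k+2}-\kappa_kc$.

Any two moving agents stay at horizontal distance at least $2a$, so they do not interact. The robot comes within horizontal distance $a$ of agent 2 only while $\phi=1$, and it is closest at time $T$. Their risk is $\rho(X-Y)$, where
$$\rho(z)=2a\big(a-\sqrt{\mu^2+z^2}\big)_+$$
is even, $2a$-Lipschitz and at most $2a^2$.

Passer $k$ comes within horizontal distance $a$ of agent 2 only while $\phi=\varepsilon$, and it is closest at time $k$. With $z=U_k-Y$, their distance at that time is $|a+\varepsilon\kappa_kz|$. Their risk is therefore
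$$2c\big(\ell-|\ell+\kappa_kz|\big)_+=S_k(z)-c\kappa_kz,$$
which defines $S_k$. This risk is at most $2c|z|$. The function $S_k$ is $3c$-Lipschitz, and
$$S_k(z)=c|z|\qquad\text{for }|z|\le\ell. \tag{6}$$

The nominal density of $U_k$ is proportional to $\exp(-u^2/2-c\kappa_ku)$, and its linear term cancels the linear term of the risk. For $Y$, the linear terms cancel because $\sum_k\kappa_k=0$. The equilibrium densities are thus proportional to
$$\begin{aligned}
X:&\quad\exp\big(-x^2/2-\mathbb E\rho(x-Y)\big),\\
U_k:&\quad\exp\big(-u^2/2-\mathbb ES_k(u-Y)\big),\\
Y:&\quad e^{-V(y)},\qquad V(y)=y^2/2+\mathbb E\rho(X-y)+\textstyle\sum_k\mathbb ES_k(U_k-y).
\end{aligned}$$

Each pairwise risk is a Lipschitz function of $\xi_i-\xi_j$. Integration by parts gives $\bar\xi_i=-\mathbb Eu_i'(\xi_i)$, and these terms cancel in pairs when summed over $i$. Hence
$$|\bar X|\le2a,\qquad\bar X+\bar Y+\sum_k\bar U_k=0. \tag{7}$$

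**Step 2: only the range in (6) matters.** By (T),
$$\mathbb P(|U_k|>3c+t)\le2e^{-t^2/2}. \tag{8}$$
By Jensen's inequality,
$$-\log Z_2\le\int u_2\,\gamma\le2a^2+2c\sum_k\big(\mathbb E|U_k|+1\big)=O(N^{4/3}).$$
Since $p_2\le\gamma/Z_2$ and $\ell^2$ has order $N^{5/3}$, the quantity $\mathbb E[(1+Y^2)\mathbf 1\{|Y|>\ell/2\}]$ is negligible.

Define the density
$$q(u)\propto\exp\big(-u^2/2-c\,\mathbb E|u-Y|\big).$$
It satisfies (C) and the tail bound (8), so its median obeys $|y_0|\le3c+2$. On $|u|\le\ell/2$, (6) shows that the exponents defining $q$ and the density of $U_k$ differ negligibly. Outside that interval, both laws have negligible mass and first absolute moment. They therefore differ negligibly in total variation and in mean.

**Step 3: agent 2 is concentrated.** For almost every $|y|\le\ell/2$, (6), (8) and Step 2 give
$$\big|V'(y)-y-Mc\,(2Q(y)-1)\big|\le2a+o(1).$$
If also $y\ge y_0+w$, then (C) yields
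$$V'(y)\ge Mc\,(2\Phi(w)-1)-O(\sqrt N)=\big(\sqrt{2/\pi}-o(1)\big)/w\ge1/(2w).$$
Likewise $V'(y)\le-1/(2w)$ for $-\ell/2\le y\le y_0-w$. Apply (T) to $Y$ conditioned on $|Y|\le\ell/2$, and use Step 2 for the complement. This gives
$$\mathbb E(Y-y_0)^2=O(w^2),\qquad\text{and hence}\qquad\operatorname{Var}Y=O(w^2). \tag{9}$$

In particular $\bar Y=O(c)$, so (7) gives $\bar q=O(N^{-1/2})$. Then (C) gives $|y_0|\le2$, and (9) gives $|\bar Y|\le3$.

**Step 4: the passers follow agent 2.** For $|y|\le3$, define the density
$$f_y(z)\propto\exp(-z^2/2-yz-c|z|).$$
Its normalizing integral has order $1/c$, so $f_y(z)=O(ce^{-c|z|/2})$. Its mean vanishes at $y=0$. The derivative of that mean in $y$ is minus the variance, which is $O(c^{-2})$. The mean is therefore $O(|y|/c^2)$.

Under $q$, the variable $z=u-\bar Y$ has density proportional to $f_{\bar Y}e^{-\Delta}$, where
$$\Delta(z)=c\big(\mathbb E|z-(Y-\bar Y)|-|z|\big)\ge0.$$
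For each real $x$, the nonnegative function $|z-x|-|z|+x\operatorname{sign}z$ has integral $x^2$. Taking $x=Y-\bar Y$ and averaging gives
$$\int\Delta=c\operatorname{Var}Y=O(1/N).$$
Since $0\le1-e^{-\Delta}\le\Delta$, $\sup f_{\bar Y}=O(c)$ and $\sup|z|f_{\bar Y}(z)=O(1)$, we obtain
$$\int f_{\bar Y}e^{-\Delta}=1-O(c/N),\qquad\int zf_{\bar Y}e^{-\Delta}=O\big(|\bar Y|/c^2+1/N\big).$$
Thus $\bar q=\bar Y+O(|\bar Y|/c^2+1/N)$. Substituting in (7) gives
$$\bar Y=O(N^{-1/2}),\qquad\bar X=-N\bar Y+o(\sqrt N). \tag{10}$$

**Step 5: the robot has two modes.** By (9),
$$\sup_x|\mathbb E\rho(x-Y)-\rho(x-\bar Y)|=O(aw)=o(1).$$
So the density of $X'=X-\bar Y$ is, up to a uniform factor $1+o(1)$, proportional to
$$\exp\big(-\bar Yz-G(z)\big),\qquad G(z)=z^2/2+\rho(z).$$

The function $G$ is even. It satisfies $G'(z)\le-z$ on $(0,b)$ and $G'(z)=z$ on $(b,\infty)$. Consequently
$$G(z)-G(b)\ge\tfrac b2\big||z|-b\big|\quad\text{for all }z,\qquad G(z)-G(b)\le\tfrac32\quad\text{on }[b,b+1/b].$$
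By (10), $b\bar Y$ is bounded. The density of $X'$ is therefore $O\big(b\exp(-b\,||z|-b|/3)\big)$, and
$$\mathbb E\big(|X'|-b\big)^2=o(1). \tag{11}$$

Given $|X'|$, the sign of $X'$ has mean $-\tanh(\bar Y|X'|)+o(1)$, uniformly. With (10) and (11), this gives
$$\bar X=-b\tanh(b\bar Y)+o(\sqrt N). \tag{12}$$

**Step 6: the modes have equal weight.** Put $x=b\bar Y$. Comparing (10) and (12) gives the Curie–Weiss equation
$$\frac N{b^2}\,x=\tanh x+o(1).$$
Since $b^2\le N$, it follows that $|x|-\tanh|x|\le o(1)$, and so $x\to0$. By (12), $\bar X=o(a)$.

We can now verify the three properties.

*Property 1.* By (9) and (11), $|X-Y|-b\to0$ in probability. The clearance between the robot's sample and agent 2 is at least $\min\big(a,\sqrt{\mu^2+(X-Y)^2}\big)$, which exceeds $a-1$ with probability tending to one. The clearance between passer $k$ and agent 2 is at least $a-\varepsilon|U_k-Y|$. Since $1/\varepsilon$ has order $N^{1/3}$ and $c=N^{1/6}$, (8), (9), (10) and a union bound handle all passers at once. All other pairs have clearance at least $2a$.

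*Property 2.* At time $T$,
$$|\bar s_1(T)-s_2(T)|\le\mu+|\bar X|+|Y|.$$
Here $\mu=\sqrt{(a^2-N\sigma^2)_+}$, $\bar X=o(a)$, and $Y\to0$ in probability.

*Property 3.* By (11) and $\mathbb EX'=o(b)$, we have $\operatorname{Var}X=(1+o(1))b^2$. When $\theta\le1$, $b^2=N$. ∎

### A.3 Proof for Corollary 1

We first prove a compactness statement for fixed $N$. Let $r_{ij}^k$ be uniformly bounded risks that converge pointwise to $r_{ij}$ as functions of $(\xi_i,\xi_j)$. Let $p^k$ be profiles with $p_i^k\le C\gamma$ and $\|p_i^k-B_i^k(p^k)\|_1\to0$. Then a subsequence converges in $L^1$, together with its means, to an equilibrium of the limiting game.

To see this, pass to a subsequence that converges weakly in $L^1$ to some $p$. The functions $u_i^k$ are uniformly bounded and converge pointwise to $u_i$. Dominated convergence gives $B_i^k(p^k)\to B_i(p)$ in $L^1$. Hence $p_i^k\to p_i=B_i(p)$ in $L^1$, and the bound by $C\gamma$ gives convergence of the means.

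Properties 1 and 2 are strict inequalities for the probabilities of open conditions on clearances. If the clearances converge pointwise, Fatou's lemma shows that both properties hold eventually along such a subsequence. In each of the three cases, a sequence of counterexamples is thus ruled out once the hypotheses above are checked.

*BRNE iterates.* Every posterior is at most $e^{N\sup r}\gamma$. The decreases of $F$ are summable, so Pinsker's inequality shows that successive iterates differ by $o(1)$ in $L^1$. Since $B_i$ is Lipschitz in $L^1$ for bounded risks, $\|p_i^k-B_i(p^k)\|_1\to0$.

*Perturbations.* As the perturbation tends to zero, clearances and risks converge pointwise, and the risks remain at most $2a^2$. Unused noise coordinates are independent standard Gaussians in every equilibrium of the limiting game, so Theorem 5 applies to that game.

*Isotropic kernel.* Here $\mu=0$. Use continuous time, extend the horizon to $T+\frac12$ with $\phi=1$, and take $A(t)=\phi(t)I_2$. Replace the walking speed $2a$ by a speed that tends to infinity.

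For offsets $\xi_i$ in any bounded set and sufficiently large speed, the moving agents stay more than $a$ apart. The robot and each passer draw level with agent 2, and come within horizontal distance $a$ of it, only during the corresponding interval on which $\phi$ is constant. The risks and the truncated clearances $\min(d,a)$ then equal those of the lateral example. Properties 1 and 2 depend only on truncated clearances when $\mu=0$, so they hold at every sufficiently large finite speed. ∎
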